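# Consistency of Stationary Points of Sample Average Approximations for Stochastic Programs with Piecewise $C^2$ Equality Constraints under a Rank Condition

Claude

*Autonomous unpublished manuscript*

Xu and Meng proved that weak generalized Karush-Kuhn-Tucker (GKKT) points of the sample average approximation (SAA) of a stochastic program with nonsmooth equality constraints accumulate at weak GKKT points of the true problem. Such a limit can fail to be stationary for the true objective. We prove a stronger conclusion for the same SAA problem, which is neither smoothed nor perturbed. We assume a closed convex feasible set, a $C^2$ cost, piecewise $C^2$ constraints with a unique nonsingular solution, and moment conditions that are automatic for compactly supported data. The results hold wherever a rank condition is met: in every direction, the marginal cost must respond to a continuously distributed part of the data. There, with probability one, exact B-stationary points of the SAA problems accumulate only at Mordukhovich stationary points of the true problem. Moreover, the true GKKT residual tends to zero uniformly over all GKKT points of the SAA problem in a compact set, at the rate $\sqrt{\log N/N}$ for compactly supported data. The objective need not be convex, Clarke regular, or definable. Examples show that the rank condition cannot be dropped and that Hölder continuous gradients do not suffice.

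*Key words:* sample average approximation; stationary points; uniform law of large numbers; Monge-Ampère measure

*MSC2020 subject classification:* Primary: 90C15; secondary: 49J52, 90C33

## 1. Introduction.

The subject of this paper is the stochastic program

$$\min_{x\in\mathcal X}\ \vartheta(x):=\mathbb E[v(x,\xi)],\qquad v(x,\xi):=f(x,y(x,\xi),\xi). \tag{1}$$

The feasible set $\mathcal X$ lies in $\mathbb R^m$, the random vector $\xi$ has law $P$ on a closed set $\Xi\subset\mathbb R^k$, and $y(x,\xi)\in\mathbb R^n$ is determined by a piecewise smooth system

$$H(x,y,\xi)=0. \tag{2}$$

Stochastic mathematical programs with equilibrium constraints (SMPECs) are the main instance. Given an independent identically distributed sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1) is

$$\min_{x\in\mathcal X}\ f_N(x):=\frac1N\sum_{i=1}^N v(x,\xi^i). \tag{3}$$

Since (3) is nonconvex, one needs to know what its stationary points say about (1).

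Xu and Meng [25, Theorem 3.1] showed that, with probability one (w.p.1), weak generalized Karush-Kuhn-Tucker (GKKT) points of (3) accumulate at weak GKKT points of (1). The laws of large numbers of Shapiro and Xu [19] and of Norkin and Wets [11] give the corresponding statement for the GKKT condition

$$0\in\mathbb E[\partial_xv(x,\xi)]+\mathcal N_{\mathcal X}(x), \tag{4}$$

where $\partial$ is the Clarke subdifferential. Le [10] treats more general approximations of $P$. Rates are known under calmness conditions (Xu [24]) and, in the graph distance, under weak convexity (Davis and Drusvyatskiy [5]).

Two gaps remain. Condition (4) does not imply that $x$ is stationary for $\vartheta$, and closeness to a solution of (4) does not imply a small residual at the computed point. Both gaps are real. Tian and Royset [21] constructed local minimizers of SAA problems that converge to a nonstationary point, even for integrands with finitely many smooth pieces. Areces et al. [1] found convex problems with SAA minimizers whose true residual stays away from zero.

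One remedy is to restrict the integrand. Qi et al. [13] impose a separation condition on the pieces, and Ruan [17] treats convex-composite functions of finite Vapnik-Chervonenkis dimension. Tian and Royset [22] prove uniform convergence of subdifferentials under separability in Lipschitz norm or under definability. A second remedy is to change the method. For convex and monotone problems, Areces et al. [2] obtain a residual of order $\sqrt{m/N}$ by adding a regularizer and a random linear term.

We show that the randomness already present in the sample is enough, provided that it reaches every direction of the decision space. Let $\mathcal X$ be closed and convex, let $f$ be $C^2$, and let $H$ be piecewise $C^2$ with a unique nonsingular solution. Assume the moment conditions of §2.1, and let $\mathcal X_0$ be the set where the rank condition of §2.3 holds. Our main results for the unmodified problem (3) are the following.

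- A uniform strong law, with no enlargement and no semicontinuity, holds over the random set of GKKT points of (3) in any compact subset of $\mathcal X_0$ (Theorem 3.1).
- The residual of (4) tends to zero uniformly over these points. For compact $\Xi$ the rate is $\sqrt{\log N/N}$ (Theorem 3.2).
- W.p.1, every accumulation point in $\mathcal X_0$ of B-stationary points of (3), in particular of local minimizers, is Mordukhovich stationary for (1) (Theorem 3.2).

Convexity of $\mathcal X$, second-order smoothness, and the rank condition are not required in [25], and our results concern exact GKKT points rather than weak ones. Our hypotheses are not comparable with those of [22]. The results cannot be derived from uniform convergence of subdifferentials on compact sets, which fails in Example 5.2(a) although all our assumptions hold.

Section 2 sets out the assumptions, and §3 contains the convergence analysis. We specialize to SMPECs in §4 and test the hypotheses by examples in §5. Auxiliary proofs are in the appendix.

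## 2. Preliminaries.

We write $\mathbf B$ for the closed Euclidean unit ball, $\operatorname{vol}$ for Lebesgue measure, and $\mathbb H$ for the Hausdorff distance. The tangent and normal cones of $\mathcal X$ are $T_{\mathcal X}$ and $\mathcal N_{\mathcal X}$. The limiting (Mordukhovich) subdifferential is $\partial_M$, and $\pi_y\partial H$ is the set of $y$-blocks of the matrices in the Clarke Jacobian $\partial H$. The ordinary and Clarke directional derivatives of $v(\cdot,\xi)$ are $v'(x,\xi;d)$ and $v^\circ(x,\xi;d)$. A supremum over the empty set is zero.

### 2.1. The implicit function and its pieces.

A continuous map is *piecewise $C^2$* if it is locally a selection from finitely many $C^2$ maps.

**Assumption 2.1.** *The set $\mathcal X$ is nonempty, closed, and convex, $f$ is $C^2$, and $H$ is piecewise $C^2$. There is an open set $O\supset\mathcal X$ such that, for all $(x,\xi)\in O\times\Xi$, system (2) has exactly one solution $y(x,\xi)$, and all matrices in $\pi_y\partial H(x,y(x,\xi),\xi)$ are nonsingular.*

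**Assumption 2.2.** *For every $\bar x\in\mathcal X$ there are an open ball $U\subset O$ about $\bar x$, Borel functions $1\le L\le\kappa$ on $\Xi$, and Borel functions $g,h$ on $\mathbb R^m\times\Xi$ such that:*

(a) *$v(\cdot,\xi)$ is $L(\xi)$-Lipschitz on $U$;*

(b) *$g(\cdot,\xi)$ and $h(\cdot,\xi)$ are convex and $\kappa(\xi)$-Lipschitz, and $v=g-h$ on $U\times\Xi$;*

(c) *$\mathbb E|v(\bar x,\xi)|$, $\mathbb E[L(\xi)]$, and $\mathbb E[\log\kappa(\xi)]$ are finite.*

A *system of pieces at* $(\bar x,\bar\xi)$ is a finite family of $C^2$ functions $v_j$, defined near $(\bar x,\bar\xi)$, such that $v(x,\xi)\in\{v_j(x,\xi)\}_j$ at all nearby points of $O\times\Xi$.

**Lemma 2.1.** *Under Assumption 2.1, $v$ is continuous and has a system of pieces at every point of $O\times\Xi$. If also $\Xi$ is compact, then Assumption 2.2 holds with constant $L$ and $\kappa$.*

The proof is in the appendix. Note that the curvature of the pieces enters only through $\kappa$, for which a logarithmic moment suffices.

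### 2.2. Stationarity conditions.

Let $S_N$ be the set of *GKKT points* of (3), by which we mean the points $x\in\mathcal X$ with

$$0\in\frac1N\sum_{i=1}^N\partial_xv(x,\xi^i)+\mathcal N_{\mathcal X}(x). \tag{5}$$

It contains all Clarke stationary points of (3). It therefore contains the set $B_N$ of *B-stationary points*, defined by $f_N'(x;d)\ge0$ for all $d\in T_{\mathcal X}(x)$. Every local minimizer belongs to $B_N$.

For the true problem we use the residuals

$$r_G(x):=\operatorname{dist}\big(0,\mathbb E[\partial_xv(x,\xi)]+\mathcal N_{\mathcal X}(x)\big),\qquad r_B(x):=\max_{d\in T_{\mathcal X}(x)\cap\mathbf B}\big(-\vartheta'(x;d)\big),$$

where the expectation of a set is the Aumann integral. A point $x\in\mathcal X$ is *M-stationary* for (1) if

$$0\in\partial_M\vartheta(x)+\mathcal N_{\mathcal X}(x). \tag{6}$$

Since $\partial_M\vartheta\subset\partial\vartheta\subset\mathbb E[\partial_xv]$ (Clarke [4, Theorem 2.7.2]), condition (6) implies (4), which in turn implies the weak GKKT condition of [25].

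The functions $v'$ and $v^\circ$ are jointly Borel. Membership in $S_N$ or $B_N$ can be tested on the directions $z-x$, with $z$ in a countable dense subset of $\mathcal X$. The events below that involve a supremum over $x$ are therefore projections of Borel sets, and they are measurable once the probability space is completed.

### 2.3. The rank condition.

Fix a splitting of the coordinates, $\xi=(\zeta,\theta)$ with $\theta\in\mathbb R^l$. The block $\zeta$ may be absent. Let $P_\zeta$ be the law of $\zeta$, let $P_a$ be the absolutely continuous part of $P$ with respect to $P_\zeta\otimes\operatorname{vol}$, and let $\Xi_a$ be the support of $P_a$. If $\xi$ has a density, one can take $\theta=\xi$, and $\Xi_a$ is then the support of $P$.

**Definition 2.1.** The *rank condition* holds at $\bar x\in\mathcal X$ if, for every nonzero $e\in\mathbb R^m$, there are a scenario $\bar\xi\in\Xi_a$ and a system of pieces $\{v_j\}$ at $(\bar x,\bar\xi)$ such that

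$$e^T\nabla^2_{x\theta}v_j(\bar x,\bar\xi)\ne0\quad\text{for all }j. \tag{7}$$

The set of such points is denoted by $\mathcal X_0$.

The scenario may depend on $e$, so a scalar $\theta$ can suffice for any $m$; see §4. The condition allows $v(\cdot,\xi)$ to have a kink at $\bar x$ for every $\xi$. We use it through the next lemma, which is proved in the appendix.

**Lemma 2.2.** *Let Assumption 2.1 hold and let $\bar x\in\mathcal X_0$. There are an open ball $U$ about $\bar x$ with $U\cap\mathcal X\subset\mathcal X_0$, a Borel set $W\subset\Xi^r$ with $P^r(W)>0$ for some $r\ge1$, constants $\Lambda,\rho>0$, and a finite family $\mathcal F$ of continuous maps $\Phi:U\times W\to\mathbb R^m$ such that:*

(i) *each $\Phi(\cdot,w)$ is $\Lambda$-Lipschitz on $U$;*

(ii) *$P^r\{w\in W:\Phi(x,w)\in A\}\le\rho\operatorname{vol}(A)$ for all $\Phi\in\mathcal F$, $x\in U$, and Borel $A\subset\mathbb R^m$;*

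(iii) *if $x\in U$, $w=(\xi_1,\dots,\xi_r)\in W$, and $\gamma_i$ is an extreme point of $\partial_xv(x,\xi_i)$ for each $i$, then $\gamma_1+\dots+\gamma_r=\Phi(x,w)$ for some $\Phi\in\mathcal F$.*

### 2.4. Monge-Ampère measures.

For a convex function $u:\mathbb R^m\to\mathbb R$ and a Borel set $E$, put

$$\operatorname{MA}[u](E):=\operatorname{vol}(\partial u(E)),\qquad\partial u(E):=\bigcup_{x\in E}\partial u(x).$$

This defines a Radon measure. It has density $\det\nabla^2u$ if $u$ is $C^2$, and it is weakly continuous under locally uniform convergence of $u$ (Gutiérrez [9, §§1.1–1.2]). The next lemma reflects the multilinear structure of this measure (Rauch and Taylor [14]).

**Lemma 2.3.** *If $u_0,\dots,u_N:\mathbb R^m\to\mathbb R$ are convex and $N\ge m$, then*

$$\operatorname{MA}\Big[u_0+\sum_{i=1}^Nu_i\Big]\le\sum_{J\subset\{1,\dots,N\},\ |J|=m}\operatorname{MA}\Big[u_0+\sum_{i\in J}u_i\Big].$$

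*Proof.* By mollification and weak continuity, we may assume that all $u_i$ are $C^2$. Put $R_i:=(\nabla^2u_i(x))^{1/2}$. By the Cauchy-Binet formula, $\det\sum_i\nabla^2u_i(x)$ is the sum of the squared $m\times m$ minors of $[R_0\ \cdots\ R_N]$. Each minor takes its columns from the blocks indexed by $\{0\}\cup J$ for some $J$ with $|J|=m$. Hence it also appears in the same expansion of the right-hand side. □

## 3. Sample average approximations.

The argument sets aside boundedly many scenarios, in the spirit of sample compression (Floyd and Warmuth [7]). A block of $r$ scenarios supplies a random vector field with a bounded density. Another $m$ scenarios supply a measure that controls where stationary points can lie. The remaining scenarios are independent of both, so a pointwise concentration bound applies to them.

### 3.1. An inequality of Kac-Rice type.

For smooth random fields, the probability of a zero in a given set is bounded by a density times the integral of a Jacobian (Azaïs and Wschebor [3]). We need a version for inclusions. The covering in its proof is the Macbeath region method of Ewald et al. [6]. Pavlica and Zajíček [12] and Fu et al. [8] used that work to bound the size of graphs of subdifferentials of differences of convex functions.

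**Lemma 3.1.** *Let $g,h:\mathbb R^m\to\mathbb R$ be convex, $U\subset\mathbb R^m$ open, and $(W,\mu)$ a finite measure space. Let $\Phi:U\times W\to\mathbb R^m$ be measurable in $w$ and $\Lambda$-Lipschitz in $x$, where $\Lambda>0$. Suppose that $\mu\{w:\Phi(x,w)\in A\}\le\rho\operatorname{vol}(A)$ for all $x\in U$ and Borel $A$. Put $u:=g+h+\frac\Lambda2\|\cdot\|^2$. Then, for every Borel set $E\subset U$,*

$$\mu^*\{w:\ 0\in\Phi(x,w)+\partial g(x)-\partial h(x)\text{ for some }x\in E\}\le45^m\rho\operatorname{MA}[u](E),$$

*where $\mu^*$ denotes outer measure.*

*Proof.* It suffices to treat compact $E$. Open sets follow by increasing unions, and Borel sets by outer regularity of $\operatorname{MA}[u]$. Adding $\frac\Lambda4\|\cdot\|^2$ to both $g$ and $h$ leaves $\partial g-\partial h$ unchanged. We do so, and then $u=g+h$ is $\Lambda$-strongly convex. Its conjugate $u^*$ is finite and has a $1/\Lambda$-Lipschitz gradient.

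*Step 1: cells.* Fix $\tau>0$ and define

$$Q_p(z):=u^*(p+z)+u^*(p-z)-2u^*(p),\qquad D(p):=\{z:Q_p(z)\le\tau\}.$$

The set $D(p)$ is closed, convex, and symmetric. It contains $\sqrt{\Lambda\tau}\,\mathbf B$ because $Q_p(z)\le\|z\|^2/\Lambda$.

Put $G_x(q):=u^*(q)+u(x)-q^Tx\ge0$. This function has the same second differences as $u^*$. If $p\in\partial u(x)$, that is, if $x=\nabla u^*(p)$, then $G_x(p)=0$ and $Q_p(z)=G_x(p+z)+G_x(p-z)$. Thus

$$0\le G_x\le\tau\quad\text{on }p+D(p). \tag{8}$$

*Step 2: overlapping cells.* For $0\le\lambda<1$ we claim that

$$z\in\lambda D(p)\quad\Longrightarrow\quad\tfrac{1-\lambda}2D(p)\subset D(p+z). \tag{9}$$

Indeed, if $e\in(1-\lambda)D(p)$, then $p+z\pm e\in p+D(p)$. So $Q_{p+z}(e)\le2\tau$ by (8), and $Q_{p+z}(e/2)\le\tau$ by convexity.

Now let $q=p+z=p'+z'$ with $z\in\frac19D(p)$ and $z'\in\frac19D(p')$. By (9), both $z$ and $z'$ lie in $\frac14D(q)$. Applying (9) at $q$ to $-z$ gives $\frac38D(q)\subset D(p)$, so $z'\in\frac23D(p)$. Since $p'-p=z-z'$, we have shown that

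$$\big(p+\tfrac19D(p)\big)\cap\big(p'+\tfrac19D(p')\big)\ne\emptyset\quad\Longrightarrow\quad p'\in p+D(p). \tag{10}$$

*Step 3: oscillation on a cell.* Let $x,x'\in E$, and take $\gamma\in\partial g(x)$, $\eta\in\partial h(x)$, $\gamma'\in\partial g(x')$, $\eta'\in\partial h(x')$. Put $p:=\gamma+\eta$ and $p':=\gamma'+\eta'$, and suppose that $z:=p'-p\in D(p)$. We claim that

$$b:=(\gamma'-\eta')-(\gamma-\eta)\in3D(p),\qquad\Phi(x,w)-\Phi(x',w)\in2D(p). \tag{11}$$

The inequality $u^*(a_1+a_2)\le g^*(a_1)+h^*(a_2)$ always holds. It is an equality when $a_1$ and $a_2$ are subgradients of $g$ and $h$ at a common point. Consequently,

$$u^*(\gamma'+\eta)+u^*(\gamma+\eta')\le u^*(p)+u^*(p+z).$$

The two arguments on the left are $p+\frac12(z\pm b)$. Since

$$p\pm\tfrac13b=\tfrac23\big(p+\tfrac12(z\pm b)\big)+\tfrac13(p-z),$$

convexity of $u^*$ yields $Q_p(b/3)\le\frac23Q_p(z)\le\tau$. This proves the first inclusion. Next, strong convexity and (8) give

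$$\tfrac\Lambda2\|x-x'\|^2\le u(x)-u(x')-p'^T(x-x')=G_x(p')\le\tau.$$

Hence $\|\Phi(x,w)-\Phi(x',w)\|\le\sqrt{2\Lambda\tau}$, and the second inclusion follows from Step 1.

*Step 4: summation.* Choose a maximal family of points $p_j\in\partial u(E)$ for which the sets $p_j+\frac19D(p_j)$ are disjoint. It is countable because these sets have interior points. By (10), the sets $p_j+D(p_j)$ cover $\partial u(E)$. Write $p_j=\gamma_j+\eta_j$ with $\gamma_j\in\partial g(x_j)$, $\eta_j\in\partial h(x_j)$, and $x_j\in E$.

If the inclusion in the lemma has a solution in $E$, then (11) shows that $\Phi(x_j,w)\in\eta_j-\gamma_j+5D(p_j)$ for some $j$. The measure of the set of such $w$ is at most

$$\rho\sum_j\operatorname{vol}(5D(p_j))=45^m\rho\sum_j\operatorname{vol}\big(p_j+\tfrac19D(p_j)\big)\le45^m\rho\operatorname{vol}(Y_\tau),$$

where $Y_\tau:=\{q:\min_{x\in E}G_x(q)\le\tau\}$ and we used (8). The sets $Y_\tau$ are compact, since $u^*$ is superlinear, and they decrease to $\partial u(E)$ as $\tau\downarrow0$. Letting $\tau\downarrow0$ completes the proof. □

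### 3.2. A uniform law of large numbers on the set of GKKT points.

Let $\mathbf B_\nu$ be the unit ball of $\mathbb R^\nu$. A *test function with modulus* $\sigma(\xi)$ is a Borel function $\varphi:\mathcal X\times\mathbf B_\nu\times\Xi\to\mathbb R$ such that $\varphi(x,0,\xi)=0$ and $\varphi(x,\cdot,\xi)$ is $\sigma(\xi)$-Lipschitz. No continuity in $x$ is required. For $I\subset\{1,\dots,N\}$ put

$$\Delta_N^I(x):=\max_{d\in\mathbf B_\nu}\Big|\frac1N\sum_{i\notin I}\big(\varphi(x,d,\xi^i)-\mathbb E[\varphi(x,d,\xi)]\big)\Big|,\qquad\Delta_N:=\Delta_N^\emptyset.$$

In particular, suppose that $\varphi$ is the support function of a Borel mapping $\mathcal A(x,\xi)$ with nonempty compact convex values in $\sigma(\xi)\mathbf B_\nu$. Then

$$\Delta_N(x)=\mathbb H\Big(\frac1N\sum_{i=1}^N\mathcal A(x,\xi^i),\ \mathbb E[\mathcal A(x,\xi)]\Big). \tag{12}$$

We also use the Shapley-Folkman lemma (Starr [20]). It states that every point of $\sum_i\operatorname{conv}A_i$, where $A_i\subset\mathbb R^m$, is a sum of points $a_i\in\operatorname{conv}A_i$ with $a_i\in A_i$ for all but at most $m$ indices.

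**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold, let $\bar x\in\mathcal X_0$, and fix $\nu$. There are an open ball $U$ about $\bar x$ and a constant $c$ with the following property. For every test function with constant modulus $M>0$, and all $N\ge1$, $K\ge1$, and $\epsilon>0$,*

$$\operatorname{Prob}\Big\{\max_{i\le N}\kappa(\xi^i)\le K,\ \sup_{x\in S_N\cap U}\Delta_N(x)>M\Big(\epsilon+\frac cN\Big)\Big\}\le ce^{-N/c}+cK^mN^{2m+\nu+1}e^{-N\epsilon^2/2}. \tag{13}$$

*Proof.* Choose $U$ so that both Assumption 2.2 and Lemma 2.2 apply on it. We take $c\ge2(r+m+1)$ and enlarge it as needed. In particular, we may assume that $N\ge r(m+1)$.

*Step 1: a pointwise bound.* The ball $\mathbf B_\nu$ has a $1/N$-net with at most $(3N)^\nu$ points. Restricting $d$ to this net changes $\Delta^I_N$ by at most $2M/N$. Since $|\varphi|\le M$, Hoeffding's inequality gives, for fixed $x$ and $I$,

$$\operatorname{Prob}\{\Delta^I_N(x)>M(\epsilon+2/N)\}\le2(3N)^\nu e^{-N\epsilon^2/2}. \tag{14}$$

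For disjoint index sets $T$ and $J$ with $|T|=r$ and $|J|=m$, define

$$\begin{aligned}E_T&:=\{x\in\mathcal X\cap U:\Delta_N^T(x)>M(\epsilon+2(m+1)/N)\},\\ E_{T,J}&:=\{x\in\mathcal X\cap U:\Delta_N^{T\cup J}(x)>M(\epsilon+2/N)\}.\end{aligned}$$

Omitting one more index changes the deviation by at most $2M/N$. Hence $E_T\subset E_{T,J}$, and every $x\in\mathcal X\cap U$ with $\Delta_N(x)>M(\epsilon+c/N)$ belongs to $E_T$.

*Step 2: extracting a smooth field.* Divide the indices into $\lfloor N/r\rfloor$ consecutive blocks $T$ of length $r$ and a remainder. Call a block *admissible* if $w_T:=(\xi^i)_{i\in T}\in W$. The blocks are admissible independently, each with probability $P^r(W)>0$. Outside an event of probability at most $ce^{-N/c}$, at least $m+1$ of them are admissible.

Suppose that this is so and that the event in (13) occurs, with witness $x\in S_N\cap U$. By (5),

$$0=\sum_{i=1}^N\gamma_i+\eta,\qquad\gamma_i\in\partial_xv(x,\xi^i),\quad\eta\in\mathcal N_{\mathcal X}(x).$$

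By the Shapley-Folkman lemma, we can choose the $\gamma_i$ so that all but at most $m$ of them are extreme points of their sets. Some admissible block $T$ then contains no exceptional index. Lemma 2.2(iii) gives $\sum_{i\in T}\gamma_i=\Phi(x,w_T)$ for some $\Phi\in\mathcal F$.

Moreover, $\|\eta\|\le NK$, so $\eta$ is a subgradient of $NK\operatorname{dist}(\cdot,\mathcal X)$ at $x$. Since $\partial_xv\subset\partial_xg-\partial_xh$ on $U$, we obtain

$$w_T\in W,\qquad x\in E_T,\qquad0\in\Phi(x,w_T)+\partial g_T(x)-\partial h_T(x), \tag{15}$$

where

$$g_T:=NK\operatorname{dist}(\cdot,\mathcal X)+\sum_{i\notin T}g(\cdot,\xi^i),\qquad h_T:=\sum_{i\notin T}h(\cdot,\xi^i).$$

*Step 3: the probability of (15).* Fix $T$ and $\Phi$, and condition on the scenarios outside $T$. This fixes $g_T$, $h_T$, and $E_T$. Put

$$u_0:=NK\operatorname{dist}(\cdot,\mathcal X)+\tfrac\Lambda2\|\cdot\|^2,\qquad u_i:=g(\cdot,\xi^i)+h(\cdot,\xi^i),\qquad\mu_J:=\operatorname{MA}\Big[u_0+\sum_{i\in J}u_i\Big].$$

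By Lemmas 2.2, 3.1, and 2.3, the conditional probability that (15) holds for some $x$ is at most

$$45^m\rho\operatorname{MA}\Big[u_0+\sum_{i\notin T}u_i\Big](E_T)\le45^m\rho\sum_{|J|=m,\ J\cap T=\emptyset}\mu_J(E_{T,J}).$$

Let $\Omega_J$ be the event that $\kappa(\xi^i)\le K$ for all $i\in J$. On $\Omega_J$, the function defining $\mu_J$ has a Lipschitz constant of order $NK$ on the bounded set $U$. Thus $\mu_J(U)\le c_1(NK)^m$ for a constant $c_1$.

By weak continuity of $\operatorname{MA}$, the measure $\mu_J$ depends measurably on $(\xi^i)_{i\in J}$. The set $E_{T,J}$ is independent of these scenarios. Tonelli's theorem and (14) therefore give

$$\mathbb E[\mathbf 1_{\Omega_J}\mu_J(E_{T,J})]=\mathbb E\Big[\mathbf 1_{\Omega_J}\int_U\operatorname{Prob}\{x\in E_{T,J}\}\,\mu_J(dx)\Big]\le2c_1(NK)^m(3N)^\nu e^{-N\epsilon^2/2}.$$

The event in (13) is contained in every $\Omega_J$. Summing over at most $N^m$ sets $J$, at most $N$ blocks $T$, and the finite family $\mathcal F$ proves (13). □

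**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $\mathcal C\subset\mathcal X_0$ be compact, and let $\varphi$ be a test function with integrable modulus $\sigma$.*

(i) *W.p.1, $\sup_{x\in S_N\cap\mathcal C}\Delta_N(x)\to0$.*

(ii) *If $\Xi$ is compact and $\sigma$ is bounded, there is a constant $c$ such that*

$$\operatorname{Prob}\Big\{\sup_{x\in S_N\cap\mathcal C}\Delta_N(x)>\epsilon\Big\}\le cN^ce^{-N\epsilon^2/c}\qquad(N\ge1,\ 0<\epsilon\le1). \tag{16}$$

*In this case the supremum is $O(\sqrt{\log N/N})$ w.p.1.*

*Proof.* Finitely many balls from Lemma 3.2 cover $\mathcal C$, so it suffices to consider one such ball $U$.

Part (i). Fix $M,\epsilon>0$ and apply (13) to $\varphi\mathbf 1_{\{\sigma\le M\}}$ with $K=K_N:=\exp(N\epsilon^2/(4m))$. The right-hand side is summable in $N$. Since $\mathbb E[\log\kappa]<\infty$, we have $N^{-1}\max_{i\le N}\log\kappa(\xi^i)\to0$ w.p.1, so the restriction on $\kappa$ in (13) is eventually satisfied.

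Uniformly in $x$, the discarded part of $\varphi$ contributes at most

$$\frac1N\sum_{i=1}^N\sigma(\xi^i)\mathbf 1_{\{\sigma(\xi^i)>M\}}+\mathbb E[\sigma\mathbf 1_{\{\sigma>M\}}].$$

The Borel-Cantelli lemma and the strong law now yield

$$\limsup_{N\to\infty}\sup_{x\in S_N\cap U}\Delta_N(x)\le M\epsilon+2\mathbb E[\sigma\mathbf 1_{\{\sigma>M\}}]\quad\text{w.p.1}.$$

Let $\epsilon\downarrow0$ and then $M\to\infty$ along sequences.

Part (ii). By Lemma 2.1 we may take $K$ constant. Let $M>0$ bound $\sigma$, and write $c_0$ for the constant in (13). If $N\epsilon\ge2c_0M$, apply (13) with $\epsilon/(2M)$ in place of $\epsilon$. Otherwise $N\epsilon^2<2c_0M$, and (16) is trivial for large $c$. For the last assertion, take $\epsilon^2=c(c+2)\log N/N$ and use the Borel-Cantelli lemma. □

In view of (12), Theorem 3.1 replaces the enlarged one-sided inclusion of [25, Lemma 3.2] by convergence in Hausdorff distance on $S_N\cap\mathcal C$.

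### 3.3. Convergence of stationary points of the SAA problem.

We now come to the main result.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. For a compact set $\mathcal C\subset\mathcal X_0$ put*

$$R_N(\mathcal C):=\max\Big\{\sup_{x\in S_N\cap\mathcal C}r_G(x),\ \sup_{x\in B_N\cap\mathcal C}r_B(x)\Big\}.$$

(i) *W.p.1, $R_N(\mathcal C)\to0$ for every compact $\mathcal C\subset\mathcal X_0$.*

(ii) *W.p.1, whenever points $x_N\in B_N$ converge along a subsequence to some $x^*\in\mathcal X_0$,*

$$0\in\partial_M\vartheta(x^*)+\mathcal N_{\mathcal X}(x^*).$$

(iii) *If $\Xi$ is compact, then $R_N(\mathcal C)$ obeys a tail bound of the form (16), and $R_N(\mathcal C)=O(\sqrt{\log N/N})$ w.p.1.*

*Proof.* Parts (i) and (iii). Take as test functions $v^\circ(x,\xi;d)$ and $v'(x,\xi;d)$ for $x\in\mathcal C$, extended by zero to the other points of $\mathcal X$. By Assumption 2.2 and compactness of $\mathcal C$, both have an integrable modulus. By Lemma 2.1, it can be taken constant when $\Xi$ is compact.

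The first is the support function of $\partial_xv$. For it, (5) and (12) give $r_G\le\Delta_N$ on $S_N\cap\mathcal C$. For the second, dominated convergence gives $\vartheta'(x;d)=\mathbb E[v'(x,\xi;d)]$. Hence, for $x\in B_N\cap\mathcal C$ and $d\in T_{\mathcal X}(x)\cap\mathbf B$,

$$\vartheta'(x;d)\ge f_N'(x;d)-\Delta_N(x)\ge-\Delta_N(x).$$

Thus $r_B\le\Delta_N$ on $B_N\cap\mathcal C$, and Theorem 3.1 gives both assertions for a fixed $\mathcal C$.

By Lemma 2.2, $\mathcal X_0$ is relatively open in the closed set $\mathcal X$. It therefore has a countable family of compact subsets such that every compact subset lies in one of them. Hence one null set serves for all $\mathcal C$.

Part (ii). Work on the event in (i) and along the subsequence. Eventually $x_N$ lies in a compact subset of $\mathcal X_0$, so $\delta_N:=r_B(x_N)+1/N\to0$. Since $\vartheta$ is locally Lipschitz and directionally differentiable,

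$$\vartheta(z)=\vartheta(x_N)+\vartheta'(x_N;z-x_N)+o(\|z-x_N\|).$$

It follows that $x_N$ is a local minimizer of $\vartheta+\delta_N\|\cdot-x_N\|$ on $\mathcal X$. Fermat's rule and the sum rule (Rockafellar and Wets [16, Theorem 10.1 and Corollary 10.9]) give

$$0\in\partial_M\vartheta(x_N)+\delta_N\mathbf B+\mathcal N_{\mathcal X}(x_N).$$

Both set-valued mappings have closed graphs near $x^*$, and $\partial_M\vartheta$ is locally bounded. We may therefore pass to the limit. □

The rate in (iii) is optimal up to the logarithm. Indeed, let $\mathcal X=\mathbb R^m$ and $v=\frac12\|x\|^2-\theta^Tx$, with $\theta$ uniform on $[-1,1]^m$. Both residuals at the SAA solution equal $\|N^{-1}\sum_i\theta^i\|$, which has order $N^{-1/2}$ in probability. We do not claim that the logarithm is necessary.

## 4. Application in SMPECs.

Suppose that $y(x,\xi)$ solves

$$0\le y\perp F(x,y,\xi)\ge0, \tag{17}$$

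where $F$ is $C^2$ and strongly monotone in $y$. The solution exists and is unique. Problem (17) is (2) with the piecewise $C^2$ map $H=\min(y,F)$.

Every matrix in $\pi_y\partial H$ has the form $D+(I-D)\nabla_yF$, with $D$ diagonal and $0\le D_{ii}\le1$. If it annihilates $z$, then $z_i(\nabla_yF\,z)_i\le0$ for all $i$, and positive definiteness forces $z=0$. So the conditions on $H$ in Assumption 2.1 hold.

The pieces are explicit. At a given point, consider the index sets $\alpha$ with $\{i:y_i>0\}\subset\alpha\subset\{i:F_i=0\}$. Let $y^\alpha(x,\xi)$ be the local solution of $F_i=0$ for $i\in\alpha$ and $y_i=0$ for $i\notin\alpha$. The functions $v_\alpha:=f(x,y^\alpha(x,\xi),\xi)$ form a system of pieces, and (7) can be checked by differentiating them. In the following case it holds everywhere.

**Proposition 4.1.** *Let $\mathcal X$ be nonempty, closed, and convex, let $\Xi$ be compact, and let $P_a\ne0$. Let $F=F(x,y,\zeta)$ be $C^2$ and strongly monotone in $y$. Let*

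$$f=f_0(x,y,\zeta)+a(\theta)^Tx,$$

*where $f_0$ is $C^2$ and $a:\mathbb R^l\to\mathbb R^m$ is real analytic with range in no affine hyperplane. Then $\mathcal X_0=\mathcal X$ and all parts of Theorem 3.2 apply. In particular, w.p.1 every accumulation point of local minimizers of (3) is M-stationary for (1).*

*Proof.* Assumption 2.1 was checked above, and Assumption 2.2 follows from Lemma 2.1. For every piece, $e^T\nabla^2_{x\theta}v_\alpha$ is the derivative of $e^Ta(\theta)$. If $e\ne0$, this analytic map is not identically zero, so its zero set is Lebesgue null. As $P_a\ne0$, some point of $\Xi_a$ has its $\theta$-component outside that set. □

For instance, a single random discount factor, with $a(\theta)=(\theta,\theta^2,\dots,\theta^m)$, suffices in every dimension. The nonsmooth part $f_0(x,y(x,\zeta),\zeta)$ is subject to no analyticity or definability condition.

## 5. Examples.

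Three of the examples adapt the random-bit construction of Tian and Royset [21] to jointly smooth data.

Start from $[0,1]$. At stage $p=1,2,\dots$, remove from each of the $2^{p-1}$ remaining intervals the concentric open interval of length $2^{-p}(p+1)^{-2}$. The resulting Cantor set $\Gamma$ has measure greater than $1/2$. Enumerate the removed gaps, and let gap $j$ have midpoint $t_j$, length $\ell_j$, and stage $p_j$. For every $p$, each point of $\Gamma$ is within $2^{-p}$ of the midpoint of a gap of stage $p$.

Let $\chi$ be a $C^\infty$ function that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Put $\chi_j(t):=\chi((t-t_j)/\ell_j)$, and call $\{t:|t-t_j|<\ell_j/4\}$ the *core* of gap $j$. Define

$$b(t,\zeta):=\sum_{j\ge1}\varepsilon_j\chi_j(t)\sin(2^j\pi\zeta),$$

where $\varepsilon_j\downarrow0$ so fast that $b$ is $C^\infty$. Let $\zeta$ be uniform on $[0,1]$.

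Call gap $j$ *good for $N$* if $\sin(2^j\pi\zeta^i)>0$ for all $i\le N$. The signs of these sines are independent and symmetric. Hence, for each fixed $t\in\Gamma$, the following holds w.p.1:

(G) For every $N$ there are good gaps of arbitrarily high stage with $|t_j-t|\le2^{-p_j}$.

In the first two examples $\mathcal X=\mathbb R^2$, $x=(s,t)$, and $F=y-(s-b,\,s+b)$ in (17). Then

$$y_1-y_2=(s-b)_+-(s+b)_+$$

is odd in $b$ and has mean zero. On the core of a good gap, each $b(t,\zeta^i)$ is a constant $b_i\in(0,\varepsilon_j]$. For $0<\beta<1$, the function

$$s\mapsto\beta s+\frac1N\sum_{i=1}^N\big[(s-b_i)_+-(s+b_i)_+\big] \tag{18}$$

is convex on $s\ge0$, with slope $\beta-1$ near $0$ and slope $\beta$ beyond $\varepsilon_j$. It therefore has a local minimizer $s_j\in(0,\varepsilon_j]$.

Below, $\theta_1$ and $\theta_2$ are uniform on $[-1,1]$, all components of $\xi$ are independent, and a bar denotes a sample mean.

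**Example 5.1 (the rank condition cannot be dropped).** Let $\eta=\pm1$ with equal probabilities, and let

$$f=y_1-y_2+(\tfrac12-\theta_1)s+\eta t.$$

Assumptions 2.1 and 2.2 hold, and $\vartheta=s/2$ has no stationary point. W.p.1 there are infinitely many $N$ with $\bar\eta=0$ and $|\bar\theta_1|<\frac12$. For these $N$, (18) shows that each good gap yields a local minimizer $(s_j,t_j)$ of $f_N$. By (G), such minimizers accumulate at $(0,0)$.

The covariance matrix of $\nabla_xv$ is at least $\operatorname{diag}(\frac13,1)$ at every $x$. Thus a nonsingular covariance cannot replace (7).

**Example 5.2 (stationarity notion and smoothness).** By continuity of translations in $L^1$,

$$\int_\Gamma\operatorname{Prob}\{t+\bar\theta_2\notin\Gamma\}\,dt\to0.$$

Fatou's lemma then provides $t^*\in\Gamma$ such that $\tau_N:=t^*+\bar\theta_2$ satisfies $\limsup_N\operatorname{Prob}\{\tau_N\in\Gamma\}=1$. So w.p.1 there are infinitely many $N$ with $\tau_N\in\Gamma$ and $|\bar\theta_1|<\frac12$. We consider only these $N$. By independence, (G) holds w.p.1 at each such $\tau_N$. Let

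$$f=y_1-y_2+\tfrac12s+q(t)-t^*t-\theta^Tx.$$

The mixed derivative of every piece is $-I$, and $\partial\vartheta/\partial s=\frac12$ everywhere.

(a) Take $q=t^2/2$. All assumptions hold, with $\mathcal X_0=\mathcal X$. For a good gap, $(s_j,t_j)$ locally minimizes $f_N(s,t)-(t_j-\tau_N)t$. Letting $t_j\to\tau_N$ shows that $0\in\partial_Mf_N(0,\tau_N)$. These points converge to the nonstationary point $(0,t^*)$.

So in Theorem 3.2(ii), $B_N$ cannot be replaced by the M-stationary or Clarke stationary points of (3). The points $(s_j,t_j)$ show that no positive tolerance can be allowed in the definition of $B_N$ either. Finally, $\partial f_N/\partial s-\partial\vartheta/\partial s=-1-\bar\theta_1$ at $(0,t_j)$, so the subdifferentials do not converge uniformly on compact sets.

(b) Take

$$q'(t)=t+\sum_j2^{3-p_j}\chi_j(t)\,\frac{t-t_j}{\ell_j}.$$

For $0<\alpha<1$, the $j$th term has $\alpha$-Hölder constant $O(2^{-(1-\alpha)p_j}(p_j+1)^{2\alpha})$. The terms have disjoint supports, so $q$ is $C^{1,\alpha}$ for every $\alpha<1$.

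On the core of gap $j$, $q'$ is affine and increasing, and it takes every value within $2^{-p_j}$ of $t_j$. For a good gap as in (G), the core therefore contains a point $\tilde t_j$ with $q'(\tilde t_j)=\tau_N$. Then $(s_j,\tilde t_j)$ is a local minimizer of $f_N$. Choosing $p_j\ge N$ makes these minimizers converge to $(0,t^*)$. Thus Theorem 3.2(ii) fails if $f$ is only required to be $C^{1,\alpha}$ for all $\alpha<1$.

**Example 5.3 (the limit need not be B-stationary).** On $\mathcal X=\mathbb R^2$ let

$$v=|s|-2(|s|-t^2)_++\tfrac12t^2-\theta^Tx.$$

This comes from (17) with $F=y-(s,\,s-t^2,\,-s-t^2)$ and $f=2y_1-s-2y_2-2y_3+\frac12t^2-\theta^Tx$, so Proposition 4.1 applies. W.p.1, $(0,\bar\theta_2)$ is a local minimizer of $f_N$ for every $N$ and tends to $0$. However, $\vartheta'(0;(1,0))=-1$.

**Example 5.4 (weak GKKT points).** Let $m=n=1$ and $\mathcal X=\mathbb R$. Let $\psi\ge0$ be a $C^\infty$ function that vanishes exactly on $[0,\infty)$, and put

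$$H=y-x+\max\{y-x-\psi(b(x,\zeta)),0\},\qquad f=y-(\tfrac74+\theta_1)x.$$

Then $y=x$, and all our assumptions hold with $\mathcal X_0=\mathcal X$. The mapping that defines weak GKKT points in [25] is

$$\nabla_xf-\nabla_yf\,\operatorname{conv}\big([\pi_y\partial H]^{-1}\big)\,\pi_x\partial H.$$

It equals $[-\frac54,\frac14]-\theta_1$ if $b\ge0$, and $\{-\frac34-\theta_1\}$ otherwise. When $|\bar\theta_1|<\frac14$, the midpoint of a good gap is thus a weak GKKT point of (3). The expected mapping there is $[-1,-\frac14]$. Hence Theorem 3.2(i) has no analogue for the weak GKKT condition.

## Appendix.

We use the following facts from Scholtes [18, Chapter 4]. Near a given point, a continuous selection of finitely many $C^1$ maps is a selection of the pieces that are essentially active there. Its Clarke Jacobian at that point is the convex hull of their Jacobians. On a convex set, the selection inherits any common Lipschitz constant of its pieces.

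*Proof of Lemma 2.1.* Fix $(\bar x,\bar\xi)\in O\times\Xi$. Clarke's implicit function theorem [4, §7.1] gives a Lipschitz solution of (2) near this point. By uniqueness it agrees with $y$ on $O\times\Xi$, so $y$ and $v$ are continuous.

The essentially active pieces $H_1,\dots,H_q$ at $(\bar x,y(\bar x,\bar\xi),\bar\xi)$ vanish there and have nonsingular $y$-Jacobians. Each equation $H_j=0$ thus has a locally unique $C^2$ solution $y_j$, and locally $y\in\{y_1,\dots,y_q\}$. The functions $v_j:=f(x,y_j(x,\xi),\xi)$ form a system of pieces.

For the second assertion we follow the mixing argument of Veselý and Zajíček [23]. On a small product of balls $U'\times V'$, the gradients $\nabla_xv_j$ are bounded and $M$-Lipschitz in $x$. For $\xi\in V'\cap\Xi$ put

$$h_0:=\sum_{i<j}|v_i-v_j|+q^2M\|x\|^2,\qquad g_0:=v+h_0.$$

Fix $\xi$, $x$, and a unit vector $e$, and write $\delta_t\phi:=\phi(x+te)+\phi(x-te)-2\phi(x)$. Then $|\delta_tv_i|\le Mt^2$ and $\delta_t|v_i-v_j|\ge-2Mt^2$, so $\delta_th_0\ge0$.

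Along some sequence $t\downarrow0$ there are fixed $i,j$ with $v=v_i$ at $x+te$ and $v=v_j$ at $x-te$. Continuity gives $v_i(x)=v_j(x)=v(x)$. Therefore

$$\delta_tv\ge-Mt^2-|v_i-v_j|(x-te),\qquad\delta_t|v_i-v_j|\ge|v_i-v_j|(x-te).$$

It follows that $\delta_tg_0\ge(2q^2-q(q-1)-1)Mt^2\ge0$ along this sequence. By Schwarz's criterion, a continuous function on an interval is convex if $\limsup_{t\downarrow0}t^{-2}\delta_t\phi\ge0$ at every point. Hence $g_0$ and $h_0$ are convex on $U'$.

The functions $v$, $g_0$, and $h_0$ have a common Lipschitz constant $\kappa\ge1$ on $U'$, independent of $\xi$. Extend $g_0$ to $\mathbb R^m$ by

$$g(x,\xi):=\inf_{z\in U'}\{g_0(z,\xi)+\kappa\|x-z\|\},$$

and extend $h_0$ likewise. The extensions are Borel, convex in $x$ (Rockafellar [15, §5]), and $\kappa$-Lipschitz. If $\Xi$ is compact, finitely many balls $V'$ cover it. Intersect the corresponding balls $U'$, and for each $\xi$ use the decomposition from the first ball that contains it. □

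*Proof of Lemma 2.2.* Condition (7) is open in $(x,e)$. By compactness of the unit sphere, finitely many scenarios $\bar\xi_1,\dots,\bar\xi_r\in\Xi_a$, with systems of pieces $\{v_{ij}\}_j$, serve for all $e$ and all $x$ near $\bar x$. In particular, $\mathcal X_0$ contains a relative neighborhood of $\bar x$.

Let $\mathcal F$ consist of the maps

$$\Phi(x,\xi_1,\dots,\xi_r):=\sum_{i=1}^r\nabla_xv_{ij_i}(x,\xi_i),$$

one for each choice $(j_1,\dots,j_r)$. Property (i) holds on small neighborhoods because the pieces are $C^2$. Property (iii) holds there because every extreme point of $\partial_xv$ is the gradient of a piece.

By (7), the Jacobian of each $\Phi$ with respect to $(\theta_1,\dots,\theta_r)$ at $(\bar x,\bar\xi_1,\dots,\bar\xi_r)$ has no nonzero left null vector. It thus has a nonsingular $m\times m$ submatrix. Let $2\beta>0$ be a lower bound for the singular values of these finitely many submatrices. Choose $U$ and open cubes $V_i\ni\bar\xi_i$ of side at most 1 so small that each submatrix varies by at most $\beta$ in operator norm on $U\times V_1\times\dots\times V_r$.

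With all other variables fixed, $\Phi$ is then an injective function of the $m$ selected coordinates, and its inverse is $1/\beta$-Lipschitz. By Fubini's theorem,

$$(P_\zeta\otimes\operatorname{vol})^r\{w\in V_1\times\dots\times V_r:\Phi(x,w)\in A\}\le\beta^{-m}\operatorname{vol}(A).$$

Let $p_a$ be the density of $P_a$, and let $Z$ be a $(P_\zeta\otimes\operatorname{vol})$-null Borel set that carries $P-P_a$. Since $P_a(V_i)>0$, the sets

$$W_i:=(V_i\cap\Xi\cap\{p_a\le\rho_1\})\setminus Z$$

have positive probability for large $\rho_1$. On them, $P\le\rho_1P_\zeta\otimes\operatorname{vol}$. Hence (ii) holds with $W:=W_1\times\dots\times W_r$ and $\rho:=\rho_1^r\beta^{-m}$. □
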